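# Fairness and Consensus under Growing Delays: Exact Thresholds for the Mean Round Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opinion transition systems of Aranda, Betancourt, Díaz and Valencia, a scheduler activates one edge of a weighted influence graph at a time. On strongly connected graphs with influences in $(0,1)$, bounded delays force consensus, while unbounded ones may prevent it. We locate the boundary for every strongly connected graph with $n\ge3$ agents. Cut a run into rounds, each containing every edge. We attach to the graph a number $\lambda$, the value of a finite combinatorial game, which is positive when all influences are below 1. If $\lambda>0$, then a nondecreasing bound $k_j$ on the mean length of the first $j$ rounds, for all large $j$, guarantees consensus if and only if $\sum_j\exp(-k_j/\lambda)=\infty$. Moreover, halving the disagreement with rounds of mean length at most $k$ takes $\Theta(\exp(k/\lambda))$ rounds in the worst case, with constants depending on the graph. For uniform influence $\alpha<1$ this is $\Theta((1-\alpha)^{-k/\mu})$ with $1\le\mu\le2$, whereas the earlier estimate is $O((1-\alpha)^{-(n-1)k})$. The consensus theorem extends to bounded dynamic influence. When influence 1 is allowed, bounded fairness guarantees consensus exactly when $\lambda>0$, and deciding this is coNP-hard.

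**Keywords:** opinion dynamics, fairness, consensus, gossip, lower bounds

## 1 Introduction

Members of a social network revise their opinions at different moments, and some contacts are heard far less often than others. Whether a community ends up agreeing can therefore depend on the timing of its interactions.

Aranda, Betancourt, Díaz and Valencia [1] study this dependence with *opinion transition systems* (OTS). Each action is an edge of an influence graph, and it moves the opinion of the listener towards that of the speaker. They show that performing every action infinitely often does not ensure consensus. On strongly connected graphs with $n$ agents and influences below 1, consensus does follow from *bounded fairness*. It even follows if $n-1$ consecutive windows of bounded length, each containing every edge, occur infinitely often.

Both conditions require a fixed bound to be met again and again, so they say nothing about a community whose delays keep growing. The estimates behind them, like the general results on growing intervals [8, 10], follow an opinion along a path and lose an exponential factor in each of about $n$ windows. For uniform influence $\alpha$ they allow the $j$-th window a length of about $\ln j\,/\,(n\ln\frac1{1-\alpha})$. The standard counter-example has three agents and linearly growing windows [1, 9, 11].

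In this paper we determine how fast the *mean* window length may grow, for each strongly connected influence graph with at least three agents. The answer is governed by one number $\lambda$, the *delay tolerance* of the graph. It is the least mean cost at which a scheduler can keep two opposing camps alive while serving every edge. When $\lambda>0$, a nondecreasing bound $k_j$ on the mean length of the first $j$ windows, for all large $j$, guarantees consensus exactly when
$$\sum_j \exp(-k_j/\lambda)=\infty .$$
Whenever the series converges we construct a counter-example on the given graph. The same number determines the worst-case convergence time of the graph up to a constant factor.

It turns out that the factor $n$ in the earlier exponents can be removed. For uniform influence $\alpha<1$ we have $\lambda=\mu/\ln\frac1{1-\alpha}$ with $1\le\mu\le2$. Graphs with a cut vertex have $\mu=1$, and strongly 2-connected graphs have $\mu=2$. Thus a long path has the same threshold as a path of three agents, and a two-way ring has the same threshold as a clique.

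We also treat bounded dynamic influence, and we characterize the graphs on which bounded fairness survives the presence of edges of influence 1.

**Organization.** Section 2 recalls the model. Section 3 defines the delay tolerance and evaluates it for uniform influence. Section 4 contains the consensus theorem, the matching counter-examples and the bounds on convergence time. Section 5 deals with dynamic influence and puppets, and Section 6 with related work. Proofs not given in the text are in the appendices.

## 2 The Model

### 2.1 Opinion Transition Systems

We use the model of [1]. An *influence graph* $G=(A,E,I)$ is a loopless directed graph on a set $A$ of $n$ agents, with an influence $I_e\in(0,1]$ on each edge $e$. It is *puppet free* if all $I_e<1$. **Throughout the paper, $G$ is strongly connected and $n\ge3$.**

A *state* is a vector $B\in[0,1]^A$. Performing the action $e=(u,v)\in E$ replaces $B_v$ by
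$$(1-I_e)B_v+I_eB_u$$
and changes nothing else. An initial state and an infinite word over $E$ determine a *run*.

The *spread* of a state is $\max B-\min B$. No action raises the maximum or lowers the minimum. Hence a run *converges to consensus*, meaning that all opinions tend to a common limit, exactly when its spread tends to 0. A condition on words *guarantees consensus* on $G$ if every word satisfying it leads to consensus from every initial state.

**Example 1.** The running example of [1] has agents $1,2,3$ and edges $a=(1,2)$, $b=(2,1)$, $c=(3,2)$, $d=(2,3)$, all with influence $1/2$.

### 2.2 Fairness and Rounds

A finite word is *complete* if it contains every edge. Following [1], an infinite word is:

- *strongly fair* if every edge occurs in it infinitely often;
- *$k$-fair* if any $k$ consecutive letters form a complete word, and *bounded fair* if it is $k$-fair for some $k$;
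- *$m$-bounded fair* if, for some $k$, each of its suffixes contains $m$ consecutive complete words of length $k$.

To measure delays we count rounds, as is customary in distributed computing.

**Definition 2 (Rounds).** The first *round* of a strongly fair word is its shortest complete prefix. The later rounds are obtained in the same way from the remaining suffix. We write $T_j$ for the total length of the first $j$ rounds, and $\tau_j=T_j/j$ for their *mean length*.

By induction, if the word begins with complete words $w_1,\dots,w_j$, then $T_j\le|w_1\cdots w_j|$. In particular, a $k$-fair word has $\tau_j\le k$ for all $j$.

## 3 Camps, Sweeps and Delay Tolerance

To prevent consensus, a scheduler must keep some agents close to the highest opinion and others close to the lowest. One action suffices to pull an agent away from an extreme. Bringing an agent to within $\exp(-H)$ of an extreme takes about $H\kappa(e)$ repetitions of an edge $e$, where
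$$\kappa(e)=\frac1{\ln\frac1{1-I_e}}\quad\text{if }I_e<1,\qquad \kappa(e)=0\quad\text{if }I_e=1 .$$
The following one-player game retains only this asymmetry.

**Definition 3 (Configurations and moves).** A *configuration* is a pair $(P,Q)$ of disjoint nonempty sets of agents, called *camps*. The remaining agents are *neutral*. There are two kinds of moves between configurations.

- A *release* makes one member of a camp neutral. It costs nothing.
- A *recruitment* along $e=(u,v)$, where $u$ is in a camp and $v$ is neutral, adds $v$ to the camp of $u$. It costs $\kappa(e)$.

An edge $(u,v)$ is *safe* in a configuration if $v$ is neutral or if $u$ and $v$ are in the same camp.

**Definition 4 (Sweeps and delay tolerance).** A *sweep* is a finite sequence of configurations, linked by moves, such that every edge is safe in at least one of them. Its cost is the total cost of its moves. A *chain* is a sequence of sweeps, each starting in the configuration where the previous one ends. A *tour* is a nonempty finite chain that ends where it starts.

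The *delay tolerance* $\lambda=\lambda(G)$ is the infimum, over all tours, of the total cost divided by the number of sweeps.

**Example 5.** In Example 1, the sequence $(\{1,2\},\{3\})$, $(\{1\},\{3\})$, $(\{1\},\{2,3\})$ is a sweep. Indeed, $a$ and $b$ are safe in the first configuration, $c$ in the second, and $d$ in the third. This sweep and its reverse form a tour with one recruitment per sweep. Hence $\lambda\le1/\ln2$.

**Lemma 6.** *There is a tour with exactly two recruitments in each sweep. The infimum defining $\lambda$ is attained. Every chain of $N$ sweeps costs at least $\lambda(N-3^n)$.*

Let $\mu=\mu(A,E)$ be the value of the same game when every recruitment costs 1. An agent is a *cut vertex* if deleting it disconnects the underlying undirected graph. The graph is *strongly 2-connected* if it remains strongly connected after the deletion of any one agent.

**Theorem 7 (Values of the tolerance).** *We have $1\le\mu\le2$. If $G$ has a cut vertex then $\mu=1$, and if $G$ is strongly 2-connected then $\mu=2$. In these two cases some tour has exactly $\mu$ recruitments in each sweep.*

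*Consequently, $\lambda>0$ if $G$ is puppet free, and $\lambda=\mu/\ln\frac1{1-\alpha}$ if all influences equal $\alpha<1$.*

## 4 A Fairness Notion with Growing Delays

**Definition 8 (Paced fairness).** Let $\theta>0$. A strongly fair word is *$\theta$-paced* if $\sum_j\exp(-\tau_j/\theta)=\infty$.

Every bounded fair word is $\theta$-paced, and so is every strongly fair word with $\tau_j\le\theta\ln j$ for large $j$. The round lengths of such a word may tend to infinity. In that case it is not even 2-bounded fair, because two consecutive complete words contain a whole round. On the other hand, an $m$-bounded fair word may have arbitrarily long pauses and need not be paced. So for $m\ge 2$ the two notions are incomparable.

**Fairness criteria.** Paced fairness meets the three criteria used in [1]. After any finite word, appending sufficiently many copies of a list of all edges gives an arbitrarily large $j$ with $\tau_j\le|E|+1$. A scheduler who does this at each turn makes the series diverge, whatever an opponent inserts between turns. Hence the notion is machine closed and is a constructive liveness property. It is also random inclusive. If edges are drawn independently from a fixed positive distribution, the round lengths are i.i.d. with finite mean, so $(\tau_j)$ is almost surely bounded.

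### 4.1 Consensus Theorem

**Theorem 9 (Consensus under paced fairness).** *If $\lambda=\lambda(G)>0$, then $\lambda$-paced fairness guarantees consensus on $G$.*

The proof is in Appendix A, and the idea is as follows. For a small level $s$, form one camp from the agents within $s$ of the maximum and another from those within $s$ of the minimum. If round $j$ reduces the spread by only $\varepsilon_j$, then at most levels above $\varepsilon_j$ these camps perform a sweep. The run is thus playing the game at many levels at once, and each level pays about $\lambda$ or more per round.

We integrate these payments against $ds/s$. One action contributes at most 1 to the integral, so $T_N$ is at least about $\lambda\sum_{j\le N}\ln(1/\varepsilon_j)$. The losses $\varepsilon_j$ are summable. If the spread stays bounded away from 0, Carleman's inequality then shows that the run is not $\lambda$-paced.

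### 4.2 Matching Counter-Examples

Theorem 9 is optimal on every graph.

**Proposition 10.**

1. *Let $\lambda>0$, and let $(k_j)$ be a positive nondecreasing sequence with $\sum_j\exp(-k_j/\lambda)<\infty$. Some strongly fair word with $\tau_j\le k_j$ for all large $j$ fails to lead to consensus from Lebesgue-almost every initial state.*
2. *If $\lambda=0$, some periodic bounded fair word fails in the same way.*

The next construction proves both statements.

**Construction 11 (From a tour to a run).** Repeat an optimal tour to obtain an infinite chain $S_1,S_2,\dots$. The partial sums of $\operatorname{cost}(S_j)-\lambda$ are periodic. By starting just after a largest one, we may assume that
$$\sum_{j\le N}\operatorname{cost}(S_j)\le\lambda N\qquad\text{for all }N. \tag{1}$$
Let $\rho\ge1$ bound the number of recruitments in each $S_j$, and put $\beta=\rho+|E|$.

*Process.* Given $H>0$, turn a sweep $S$ of the chain into a word $W(S,H)$ by following its moves in order.

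1. At each configuration, perform once every edge that is safe for the first time in $S$.
2. For a recruitment along $e$, perform $e$ exactly $\lfloor H\kappa(e)\rfloor+1$ times.
3. For a release, perform nothing.

The resulting word is complete, and
$$|W(S,H)|\le H\operatorname{cost}(S)+\beta. \tag{2}$$

Say that a state has *error at most $\eta$* on $(P,Q)$ if its opinions are at least $1-\eta$ on $P$ and at most $\eta$ on $Q$. Releases and safe edges preserve this property. The repetitions for a recruitment along $(u,v)$ change only $B_v$, and they bring it to within $\exp(-H)$ of $B_u$. Hence $W(S,H)$ increases the error, measured on the current configuration, by at most $\rho\exp(-H)$.

For statement 1, put $H_j=\max\{H_*,(k_j-\beta)/\lambda\}$. By dominated convergence we can fix $H_*>0$ so that $\rho\sum_j\exp(-H_j)\le1/4$. Let $w_j=W(S_j,H_j)$. Run $w_1w_2\cdots$ from the indicator vector of the initial camp $P$, which has error 0. After each $w_j$ the error is at most $1/4$, so the spread is at least $1/2$.

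The $H_j$ are nondecreasing and $k_j\to\infty$. So (1) and (2) give, for all large $N$,
$$T_N\le H_N\lambda N+\beta N=Nk_N .$$

For statement 2, every recruitment in the tour uses an edge of influence 1, which copies an opinion exactly. The periodic word $W(S_1,1)W(S_2,1)\cdots$ therefore keeps the error at 0.

Finally, for a fixed word, the initial vectors in $\mathbb R^A$ whose spread tends to 0 form a linear subspace. In both cases we have shown that this subspace is proper, so it has measure zero. ∎

**Corollary 12 (Exact threshold).** *Let $\lambda>0$, and let $(k_j)$ be positive and nondecreasing. Among strongly fair words, the condition "$\tau_j\le k_j$ for all large $j$" guarantees consensus on $G$ if and only if $\sum_j\exp(-k_j/\lambda)=\infty$.*

*Suppose also that the influence is uniform, and that $G$ has a cut vertex or is strongly 2-connected. Then the same test is exact for concatenations of complete words $w_j$ with $|w_j|\le k_j$ for all large $j$.*

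*Proof.* The first part combines Theorem 9 and Proposition 10. In the second part, the bounds on $|w_j|$ give $\tau_j\le k_j+O(1)$, so divergence suffices. For the converse, Theorem 7 provides a tour in which each sweep costs exactly $\lambda$. With this tour, (2) gives $|w_j|\le k_j$ for large $j$ in Construction 11. ∎

Taking $k_j=\theta\ln(j+1)$ shows that $\lambda$ is the largest $\theta$ for which $\theta$-paced fairness guarantees consensus.

**Example 13.** In Example 1 we have $\lambda=1/\ln2$. Mean round length at most $\log_2j+\log_2\log_2j$ guarantees consensus, while $\log_2j+2\log_2\log_2j$ does not. The counter-example alternates windows of the forms $abc^xd$ and $cda^xb$. The same two bounds apply to every two-way tree with $n\ge3$ and influence $1/2$. On two-way rings and on cliques both bounds are doubled.

### 4.3 Convergence Time

Let $h_G(k)$ be the supremum of the integers $N\ge0$ with the following property: some concatenation of $N$ complete words, of total length at most $kN$, preserves at least half of the spread of some nonconstant state.

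**Theorem 14 (Halving time).** *If $\lambda>0$, then $h_G(k)=\Theta(\exp(k/\lambda))$ as $k\to\infty$. The implied constants depend on $G$.*

For uniform influence $\alpha<1$ this reads $h_G(k)=\Theta((1-\alpha)^{-k/\mu})$. In comparison, the estimate in [1] guarantees a relative decrease of $\alpha^n(1-\alpha)^{(n-1)k}$ over $n-1$ complete windows of length $k$. That gives halving within $O((1-\alpha)^{-(n-1)k})$ such windows.

By Theorems 7 and 14, on any fixed graph with uniform influence $\alpha<1$, a $k$-fair run halves its spread within $O(k(1-\alpha)^{-k})$ actions. Since $k$-fairness constrains all overlapping windows, one might hope for a smaller exponent in this case. No smaller exponent holds on all graphs.

**Proposition 15.** *Fix $\alpha\in(0,1)$ and an integer $r\ge1$. Consider the two-way path with $4r+1$ agents and uniform influence $\alpha$. For every large $k$, some $k$-fair run starts with spread 1 and keeps spread at least $1/2$ for $\Omega\big((1-\alpha)^{-kr/(r+2)}\big)$ actions. The implied constant depends on $\alpha$ and $r$.*

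## 5 Dynamic Influence and Puppets

In a *dynamic* OTS [1], the influence of an edge depends on the current state. The influence is *bounded* if it always lies in a fixed interval $[I_L,I_U]\subset(0,1)$. Only the upper endpoint affects the worst-case threshold.

**Theorem 16 (Consensus with bounded influence).** *In a dynamic OTS on $(A,E)$ with influence in $[I_L,I_U]\subset(0,1)$, every strongly fair run with*
$$\sum_j(1-I_U)^{\tau_j/\mu}=\infty$$
*converges to consensus. In particular, $\sum_j(1-I_U)^{\tau_j}=\infty$ suffices on every graph.*

The constant influence $I_U$ is admissible. Hence Proposition 10 shows that, for nondecreasing bounds on $\tau_j$, the first test is exact for this class of systems.

We return to static influence. Puppets can defeat bounded fairness [1], and the delay tolerance tells us exactly when they do. The next theorem also shows that, unless P = NP, no efficiently computable formula gives $\lambda$ for general influences. Here the input influences are rationals written in binary.

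**Theorem 17 (Puppets and hardness).** *Bounded fairness guarantees consensus on $G$ if and only if $\lambda(G)>0$. Deciding this is coNP-hard, even with influences in $\{1/2,1\}$. On puppet-free graphs, approximating $\lambda$ within a factor $2^n$ is NP-hard.*

## 6 Conclusions and Related Work

For strongly connected graphs with at least three agents, the delay tolerance decides whether bounded fairness guarantees consensus. When it is positive, it also gives the exact admissible growth of the mean round length and the order of the worst-case halving time. We have not determined the graph-by-graph exponent for $k$-fair words. For bounds on individual window lengths, our test is proved exact only for the classes in Corollary 12.

The closest work is [1], from which we take the model and the fairness criteria. Paz et al. [11] recover its consensus theorem from a general condition on cumulative influence that is equivalent to weak ergodicity. They also prove non-convergence for the linearly growing pattern $a^jbc^jd$ on a three-agent path. Moreau [9] gave an earlier counter-example of the same kind. Construction 11 extends the repetition device of these examples to all graphs and makes its use optimal.

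Growing intervals have been studied for general products of stochastic matrices with positive diagonals. Lorenz [8] gives a sufficient series condition in terms of the least positive entries of subproducts. Olshevsky, Paschalidis and Spiridonoff [10, Proposition 1] assume positive entries at least $\delta$. They obtain consensus when the $j$-th group of $n$ strongly connected blocks has total length at most $\ln j/\ln(1/\delta)$, and they note that logarithmic growth can also destroy consensus. Their setting allows simultaneous updates and is broader than ours. For an OTS with uniform influence $\alpha$ we have $\delta=\min(\alpha,1-\alpha)$, and Theorem 9 admits windows longer by a factor of at least $n$. Our proof relies on each action changing a single opinion.

Cycles of pairs of disjoint sets appear in the avoiding sets condition of Blondel and Olshevsky [2]. That condition characterizes consensus under arbitrary switching, and they prove the decision problem NP-hard. Our tours can be viewed as a version with fairness and costs. Three standard tools are also used below: minimum cycle means [6], integration over level sets as in proofs of Cheeger-type inequalities [3], and the backward random walk representation of averaging [4, 7].

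## A Proof of Consensus

We treat static and dynamic influence together. Fix $G$ with $\lambda>0$ and a number $0<I_L\le\min_eI_e$. In this appendix, each occurrence of an edge $e$ may use any influence in $[I_L,I_e]$.

**Lemma 18 (Time needed to preserve disagreement).** *There is a constant $C=C(G,I_L)$ with the following property. Let $w_1,\dots,w_N$ be complete words of total length $T$, performed in order. Let $D_0$ be the initial spread and $D_j$ the spread after $w_j$. Suppose that $D_N\ge D_*>0$, and put $\varepsilon_j=(D_{j-1}-D_j)/D_*$. Then, for all $1/2\ge s_1\ge\dots\ge s_N>0$,*
$$T\ \ge\ \lambda\sum_{j=1}^N\ln\frac1{s_j}-C\Big(N+\ln\frac1{s_N}+\sum_{j=1}^N\frac{\varepsilon_j}{s_j}\Big).$$

*Proof.* Divide all opinions by $D_*$. Let $U_j$ and $L_j$ be the maximum and minimum after $w_j$, with $U_0,L_0$ the initial ones. Then $U_j-L_j\ge1$ and
$$\varepsilon_j=(U_{j-1}-U_j)+(L_j-L_{j-1}).$$

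For each state $B$ met while performing $w_j$, including the first and the last, put
$$y_v=U_{j-1}-B_v\ge0,\qquad z_v=B_v-L_{j-1}\ge0 .$$
For a *level* $s\in(0,1/2)$, let
$$P=\{v:y_v\le s\},\qquad Q=\{v:z_v\le s\}.$$
These sets are disjoint, since $y_v+z_v\ge1$. An action $e=(u,v)$ with influence $\alpha$ replaces $y_v$ by $y_v'=(1-\alpha)y_v+\alpha y_u$. Thus
$$y_v'\ge(1-I_e)\,y_v\qquad\text{and}\qquad y_v'\ge I_L\,y_u, \tag{3}$$
and the same inequalities hold for $z$. Let $\nu$ be the measure $ds/s$ on levels.

**Step 1. Each action pays at most 1.** At level $s$, charge $\kappa(e)$ to an action $e=(u,v)$ if it makes $v$ enter $P$ or $Q$. Let $f(s)$ be the total charge at level $s$.

The agent $v$ enters $P$ exactly at the levels in $[y_v',y_v)$. If $I_e<1$, then by (3) these levels have $\nu$-measure at most $\ln\frac1{1-I_e}=1/\kappa(e)$. If $I_e=1$, the charge is zero. The same holds for $Q$. An action moves $B_v$ in only one direction, so it cannot make $v$ enter $P$ at one level and $Q$ at another. Therefore
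$$\int f\,d\nu\le T. \tag{4}$$

**Step 2. Few levels are bad.** Call a level *bad for $j$* if one of the following holds, and *good for $j$* otherwise.

- (i) In the state after $w_j$, replacing $U_{j-1},L_{j-1}$ by $U_j,L_j$ in the definitions changes $P$ or $Q$.
- (ii) For some edge $(u,v)$, immediately after its first occurrence in $w_j$, one of $P,Q$ contains $v$ but not $u$.

Let $B$ be the state after $w_j$. The levels in (i) lie in the intervals $[U_j-B_v,\,U_{j-1}-B_v)$ and $[B_v-L_j,\,B_v-L_{j-1})$, for $v\in A$. These intervals have total length $n\varepsilon_j$.

For a given edge, (ii) holds for $P$ only if $y_v'\le s<y_u$. By (3) this implies $s\in[I_Ly_u,\,y_u)$, a set of $\nu$-measure at most $\ln(1/I_L)$. The same holds for $Q$. Hence
$$\nu\{s\in[s_j,1/2): s\text{ is bad for }j\}\le \frac{n\varepsilon_j}{s_j}+2|E|\ln\frac1{I_L}. \tag{5}$$

**Step 3. Good levels give sweeps.** Let $s$ be good for $j$. Since (i) fails, an agent with opinion $U_j$ after $w_j$ belongs to $P$, so $U_j\ge U_{j-1}-s$. The maximum is at least $U_j$ throughout $w_j$, so $P$ is never empty. Likewise $Q$ is never empty. Thus $(P,Q)$ is a configuration throughout $w_j$.

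An action $(u,v)$ changes the membership of $v$ only. If $v$ enters $P$, then $y_v'<y_v$. This forces $y_u\le y_v'\le s$, so $u\in P$. The same reasoning applies to $Q$. The effect of an action is therefore nothing, a release, a recruitment along $(u,v)$, or a release followed by such a recruitment. In each case the cost of the moves equals the charge.

Since (ii) fails, every edge is safe at some point. So $w_j$ induces a sweep at level $s$. If $s$ is also good for $j+1$, then the failure of (i) shows that the next sweep starts where this one ends.

**Step 4. Integration.** For $s\in[s_N,1/2)$, the indices $j$ with $s_j\le s$ form an interval. Let $p(s)$ be its size, and let $q(s)$ be the number of its indices for which $s$ is bad. By Step 3, the other indices form at most $q(s)+1$ chains, with $p(s)-q(s)$ sweeps in total. Lemma 6 gives
$$f(s)\ge\lambda\big(p(s)-q(s)-3^n(q(s)+1)\big).$$
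Integrate over $[s_N,1/2)$ with respect to $\nu$. The integral of $p$ is $\sum_j\ln\frac1{2s_j}$. Using (4) and (5), we obtain
$$T\ge\lambda\sum_j\ln\frac1{2s_j}-\lambda3^n\ln\frac1{2s_N}-\lambda(3^n+1)\sum_j\Big(\frac{n\varepsilon_j}{s_j}+2|E|\ln\frac1{I_L}\Big).$$
This implies the stated inequality. ∎

**Proof of Theorems 9 and 16.** Suppose that the spread of a strongly fair run tends to $D_*>0$. We show that $\sum_N\exp(-\tau_N/\lambda)<\infty$.

Take the rounds of the run as the words $w_j$. The numbers $\varepsilon_j$ of Lemma 18 are nonnegative and have a finite sum. Define
$$s_j=\gamma\Big(\frac1{j^2}+\sum_{i\ge j/2}\frac{\varepsilon_i}{i}\Big),$$
where $\gamma>0$ is chosen so that $s_1=1/2$. This sequence is positive and nonincreasing, and $\ln(1/s_N)=O(N)$. Exchanging the order of summation gives
$$\sum_js_j=\gamma\Big(\frac{\pi^2}6+2\sum_i\varepsilon_i\Big)<\infty .$$

Consider a block of indices $J=[2^\ell,2^{\ell+1})$. All $i,j\in J$ satisfy $i\ge j/2$, so $s_j\ge\gamma2^{-\ell-1}\sum_{i\in J}\varepsilon_i$ for $j\in J$. Hence $\sum_{j\in J}\varepsilon_j/s_j\le2^{\ell+1}/\gamma$. Summing over the blocks with $2^\ell\le N$ gives $\sum_{j\le N}\varepsilon_j/s_j\le4N/\gamma$.

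Lemma 18 now gives $T_N\ge\lambda\sum_{j\le N}\ln(1/s_j)-C'N$, with $C'$ independent of $N$. Equivalently,
$$\exp(-\tau_N/\lambda)\le\exp(C'/\lambda)\,(s_1\cdots s_N)^{1/N}.$$
Carleman's inequality [5] states that $\sum_N(s_1\cdots s_N)^{1/N}\le\exp(1)\sum_js_j$ for every nonnegative sequence. So the series converges, which proves Theorem 9.

For Theorem 16, apply the same argument to the graph with $I_e=I_U$ on every edge. By Theorem 7, this graph has $\exp(-\tau/\lambda)=(1-I_U)^{\tau/\mu}\ge(1-I_U)^\tau$. ∎

## B Proofs

**Proof of Lemma 6.** Let $(x,y)$ and $(y,z)$ be edges, with $x,y,z$ distinct. Starting from camps $\{x\}$ and $\{y\}$, recruit $z$ along $(y,z)$, release $y$, recruit $y$ along $(x,y)$, and release $x$. Every agent is neutral at some point, so this is a sweep. It has two recruitments, and it moves the camps to $\{y\}$ and $\{z\}$ respectively.

If $G$ has a directed cycle of length at least 3, repeating this sweep around the cycle gives a tour. Otherwise every edge lies on a 2-cycle, by strong connectivity. Since $n\ge3$, there is then a two-way path $x,y,z$. The sweep along $x,y,z$ followed by the sweep along $z,y,x$ is a tour.

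Now form a directed graph on the fewer than $3^n$ configurations. Draw an arc, possibly a loop, whenever a sweep leads from one configuration to another. Weight it by the least cost of such a sweep. This least cost exists because only finitely many sums of the numbers $\kappa(e)$ lie below any given bound.

Every closed walk decomposes into simple cycles. So $\lambda$ is the least mean weight of a simple cycle, and it is attained. A walk with $N$ arcs decomposes into simple cycles and a path with fewer than $3^n$ arcs. As the weights are nonnegative, its weight is at least $\lambda(N-3^n)$. ∎

**Proof of Theorem 7.** Lemma 6 gives $\mu\le2$. In a tour, exactly half of the moves are recruitments.

A camp is a nonempty proper subset of $A$, so some edge enters it from outside. If the camp did not change during a sweep, that edge would never be safe. Thus every sweep has at least one move for each camp, and $\mu\ge1$.

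Let $G$ be strongly 2-connected, and suppose that some camp changes only once during a sweep. Its two values are $X$ and $X\cup\{v\}$, where $X\neq\emptyset$ and $X\cup\{v\}\ne A$. Since $G-v$ is strongly connected, some edge enters $X$ from outside $X\cup\{v\}$. That edge is never safe, a contradiction. So every sweep has at least four moves and $\mu=2$. The tour of Lemma 6 has two recruitments in each sweep.

Let $v$ be a cut vertex. Split $A\setminus\{v\}$ into nonempty sets $X,Y$ with no edge between them. By strong connectivity, each of them sends an edge to $v$. Consider
$$(X\cup\{v\},\,Y),\qquad(X,\,Y),\qquad(X,\,Y\cup\{v\}).$$
Edges ending in $X$ are safe in the first configuration, edges ending at $v$ in the second, and edges ending in $Y$ in the third. This sweep and its reverse form a tour with one recruitment in each sweep, so $\mu=1$.

The final assertions follow from $\mu\min_e\kappa(e)\le\lambda\le\mu\max_e\kappa(e)$. ∎

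**Proof of Theorem 14.** Suppose that $N\ge1$ complete words of total length at most $kN$ preserve half of a positive spread $D_0$. Apply Lemma 18 with $D_*=D_0/2$ and $s_j=1/(2N)$. Since $\sum_j\varepsilon_j\le1$ and $\ln(2N)\le N$, we get
$$kN\ge\lambda N\ln(2N)-4CN .$$
Hence $2N\le\exp((k+4C)/\lambda)$.

For the lower bound, let $k>\beta$ and use Construction 11 with the constant value $H=(k-\beta)/\lambda$. Take $N=\lfloor\exp(H)/(4\rho)\rfloor$. By (1) and (2), the first $N$ words have total length at most $kN$. The initial spread is 1 and the final error is at most $1/4$, so the final spread is at least $1/2$. ∎

**Proof of Proposition 15.** Write each half of the path as $u_0,v_1,u_1,\dots,v_r,u_r$, where $u_0$ is an endpoint and $u_r$ is the shared center. Call the agents $v_i$ *gates*, and number the $2r$ gates of the two halves by the residues modulo $2r$.

*The word.* It consists of phases $t=0,1,2,\dots$. Gate number $g$ is *closed* in phase $t$ if $(t-g)\bmod 2r\in\{0,\dots,r-1\}$, and *open* otherwise. Let $\Delta=\lfloor k/(r+2)\rfloor-6r$, which is positive for large $k$. Phase $t$ has two parts.

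1. *Flush* the gate $v_i$ numbered $t\bmod 2r$: perform $(u_{i-1},v_i)$ exactly $\Delta$ times.
2. Perform each edge once, omitting $(u_i,v_i)$ for every closed gate $v_i$ and $(v_i,u_{i-1})$ for every open gate $v_i$.

A phase has length $\Delta+6r$, and no edge is missing from more than $r$ consecutive phases. Any $k$ consecutive actions include $r+1$ whole phases. So the word is $k$-fair.

*The backward walk.* A walker reads the first $N$ phases from right to left. On reading $(u,v)$ while at $v$, it jumps to $u$ with probability $\alpha$. By induction on the word, the final opinion of an agent is the expected initial opinion at the last position of a walker started from that agent. We start the walker at $u_0$ and bound the probability that it ever reaches $u_r$.

A *miss* occurs when the walker stays at a gate throughout a flush of that gate. Given the history before a flush, a miss has probability at most $\delta=(1-\alpha)^\Delta$.

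To pass from $u_{i-1}$ to $u_i$, the walker must enter $v_i$ in a phase where it is closed. It must then remain there until an earlier phase where $v_i$ is open. A flush of $v_i$ lies between these two moments. Thus reaching $u_r$ requires at least $r$ misses after the last departure from $u_0$.

Suppose the walker begins reading a phase strictly between $u_0$ and $u_r$. The edge that lets it jump towards $u_0$ is never omitted. With probability at least $p=\alpha(1-\alpha)^{6r}$, it takes this jump and no other jump in part 2. The flush can only move it further towards $u_0$. So, from any such position, it reaches $u_0$ within $2r$ whole phases with probability at least $p^{2r}$.

It follows that, from any moment, the expected number of phases met before hitting $\{u_0,u_r\}$ is at most $K=1+2rp^{-2r}$. Starting from a departure from $u_0$, or from the end of a miss, the probability of a further miss before hitting this set is therefore at most $K\delta$. By the strong Markov property, an excursion from $u_0$ reaches $u_r$ with probability at most $(K\delta)^r$. There is at most one departure from $u_0$ per phase. Hence the walker reaches $u_r$ with probability at most $N(K\delta)^r$.

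*Conclusion.* Start with opinion 1 on one half, excluding the center, and opinion 0 elsewhere. After $N$ phases the two endpoints differ by at least $1-2N(K\delta)^r$. This is at least $1/2$ whenever $N\le(K\delta)^{-r}/4$. Finally, $K$ does not depend on $k$, and $r\Delta\ge kr/(r+2)-r(6r+1)$. ∎

**Proof of Theorem 17.** The equivalence follows from Theorem 9 and Proposition 10.

For hardness, take a CNF formula with at least one clause and no empty clause. We build a graph with two kinds of agents.

- The *sources* are both literals of every variable, and two further agents $p$ and $q$.
- The *relays* are the clauses $C$, an agent $V_x$ for each variable $x$, and a hub $h$.

The edges are also of two kinds.

- *Fast* edges, of cost $\kappa_f$, lead from sources to relays. They go from each literal to the clauses containing it, from $x$ and $\neg x$ to $V_x$, and from $p$ and $q$ to $h$.
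- *Slow* edges, of cost $\kappa_s$, lead from relays to sources. They go from each clause to $p$, from each $V_x$ to $q$, and from $h$ to each literal.

Every agent lies on a cycle through $h$, so the graph is strongly connected.

*If the formula is satisfiable, then $\lambda\le|E|\kappa_f$.* Let $P$ consist of $p$ and the true literals, and let $Q$ consist of $q$ and the false literals. All relays are neutral, so all fast edges are safe. For each slow edge $(u,v)$, the relay $u$ has an in-neighbor in the camp of $v$. Recruit $u$ into that camp, which makes $(u,v)$ safe, and then release $u$. Doing this for every slow edge gives a tour with one sweep.

*If the formula is unsatisfiable, then $\lambda\ge\kappa_s/4$.* Suppose that no source is released or recruited in two consecutive sweeps $S,S'$. Call a relay an *orphan* if it belongs to a camp containing none of its in-neighbors. While the sources are fixed, no move creates an orphan. Every relay has an incoming edge, and it is not an orphan when that edge is safe in $S$. So there are no orphans during $S'$.

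It follows that each camp contains a source. Also, if $(u,v)$ is a slow edge and $v$ is in a camp, then $u$ is in that camp at some point of $S'$. Hence that camp contains an in-neighbor of $u$.

Apply this with $u=h$. A camp containing a literal contains $p$ or $q$, so one camp contains $p$ and the other contains $q$. With $u=V_x$, the camp of $q$ contains a literal of each variable. Therefore the literals in the camp of $p$ are consistent. With $u=C$, they meet every clause. This contradicts unsatisfiability.

Now traverse any tour of $N$ sweeps twice. The $2N$ sweeps contain at least $N$ moves of sources. Half of all moves of sources are recruitments, and these use slow edges. So the mean cost per sweep is at least $\kappa_s/4$.

*Choice of influences.* First give fast edges influence 1 and slow edges influence $1/2$. Then $\lambda>0$ exactly when the formula is unsatisfiable, which proves coNP-hardness.

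Next give fast edges influence $1/2$ and slow edges influence $1/(M+1)$, where $M=8|E|4^n$ has $O(n)$ bits. Then $\kappa_f<2$ and $\kappa_s=1/\ln(1+1/M)\ge M$. So $\lambda<2|E|$ if the formula is satisfiable, and $\lambda\ge2|E|4^n$ otherwise. An approximation within a factor $2^n$ distinguishes the two cases. ∎
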